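# The Exact Regret Exponent of Online Forecast Ensembles That Run Only M Models at a Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online ensembles for interval forecasting run every base model in every round, because a paused model loses its calibration state. We determine the cost of running only $M$ of $K$ models at a time while competing with the best model that was never paused. We assume that each model has a $B$-bit state, and that after $W$ warm-up rounds a running model can be evaluated in all its states. Losses lie in $[0,1]$, are fixed in advance, and take $H$ rounds to arrive. Let $a_M=1/(2-2^{-M})$ and $\mu=W+HB$. We give an algorithm whose regret over $T\ge\mu$ rounds is at most $(K\ln T)^{O(1)}\mu^{1-a_M}T^{a_M}$ with probability $1-1/T$. For $K\ge(M+1)^2$ and sufficiently large $T/(HB)$, we prove a lower bound of $\Omega((HB)^{1-a_M}T^{a_M})$ at the same confidence. In this regime, with $K$ fixed and $W\le HB$, the high-probability minimax rate is therefore determined up to logarithmic factors. Its exponents for $M=1,2,3,\dots$ are $2/3,\,4/7,\,8/15,\dots$. The upper bound covers window-based conformal forecasters and is compatible with long-run joint multi-step coverage. The budget counts running models, not arithmetic operations.**

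***Index Terms*—Online learning, ensemble learning, stateful experts, minimax regret, interval forecasting, conformal inference.**

## I. Introduction

Predictive auto-scaling needs workload forecasts, and no single forecaster suits every workload. The IPOC framework of Chen et al. [1] keeps a pool of $K$ conformally calibrated models, selects one online, and *chases* it by copying its calibration level. Its stated regret is $O(\sqrt{L_cT\log K})$, where $L_c$ is the size of the calibration window. IPOC runs the whole pool in every round, and its authors name this overhead as the limitation of their work.

Ordinary subsampling does not remove the overhead. A calibrator's state depends on all its past hits and misses. After a pause the ensemble does not know which state the model would have reached, so it can neither copy the model nor score it. We ask for an ensemble that meets three requirements.

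**R1. Respect a hard budget:** At most $M$ base models run in any round.

**R2. Keep the benchmark:** Regret is measured against the best model that was never paused.

**R3. Be reliable:** The bound holds with probability $1-1/T$ on every data sequence fixed in advance.

For finite-state models whose states can all be evaluated while the model runs, we find the optimal exponent for every $M$.

The exponent has a simple origin. Take $\mu=1$ and a target regret $r$. A model that is ignored for $r$ rounds can gain about $r$, so the ensemble cannot commit all $M$ slots for that long. A model that is never followed for $t$ consecutive rounds can hide a gain of about $1/\sqrt t$ per round. Hence the ensemble cannot commit $M-1$ slots for $r^{3/2}$ rounds, or $M-2$ slots for $r^{7/4}$ rounds, and so on. The slots run out at horizon $r^{2-2^{-M}}$. The main difficulty is to match this limit without spending an extra slot on the model being served.

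Our contributions are as follows.

1) We give an algorithm with high-probability regret $(K\ln T)^{O(1)}\mu^{1-a_M}T^{a_M}$ (Theorem 1). With one running model it attains $T^{2/3}$, although a cold start can cost the square root of the length of the run.
2) We prove a lower bound that matches in $T$, in the delay $H$ and in the state size $B$, when $K\ge(M+1)^2$, $W\le HB$ and $T/(HB)$ is large enough (Theorem 2). Two-state models already force the exponent $a_M$.
3) For window-based conformal forecasters on bounded data, we combine the upper bound with long-run joint coverage (Corollary 1).

## II. Related Works

**Conformal Ensembles:** Adaptive conformal inference [3] and copula calibration [4] are the building blocks of IPOC. Other work aggregates conformal sets [5] or evaluates a subset of the models [6]. Prediction with limited advice [7] assumes that a queried expert gives its true advice. Latypov et al. [8] study experts that are trained under a budget, on i.i.d. data.

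**Stateful Online Learning:** The dynamic deterministic Markov decision processes of Emek et al. [2] reveal every transition, so the target's state is known. Feige et al. [9] are closest to our question. They compete with finite-state policies while observing one reward per round, and bound the regret between $T/\log^{3/2}T$ and roughly $T/\log^{1/4}T$. Our feedback is richer, since a running model can be evaluated in every state.

Bandits with unit switching costs have exponent $2/3$ [10], [11]. With square-root restart costs, the usual blocking argument gives only $3/4$. For stateless experts, Peng and Zhang [12] and Peng and Rubinstein [13] keep a small pool in memory, and [13] reaches $\tilde O(\sqrt{KT})$ regret with a polylogarithmic pool. The sequence $2/3,4/7,\dots$ appears in the bootstrapping step of [13] and in batched bandits [14], where it counts iterations or batches.

**Borrowed Techniques:** We use asymmetric mixing [15], [16], geometric interval covers [17], multilevel estimation [18] and optimistic estimates [19]. Our use of a shorter-horizon copy of the algorithm follows [12], [13]. The tilts in Section V cancel correlation terms, as the detours of Gan [11] do in a different way.

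## III. Preliminary

### A. Ensembles With a Running Budget

*Definition 1 (Instance):* There are $K\ge2$ models with a state space $\mathcal S$ of size $2^B$, where $B\ge1$. For each round $t\le T$ and model $i$, a loss function $\ell_{t,i}:\mathcal S\to[0,1]$ and a transition $g_{t,i}:\mathcal S\to\mathcal S$ are fixed in advance. So are the initial states and the losses, in $[0,1]$, of a default forecast. A *trajectory* of model $i$ obeys $s_{t+1}=g_{t,i}(s_t)$. The trajectory from the initial state has total loss $L_i$.

*Definition 2 (Budget $M$):* In round $t$ the learner runs at most $M$ models. A model is *warm* if it has run in all of the rounds $t-W,\dots,t$. The learner serves the default, or a warm model $i$ in any state $s$ at loss $\ell_{t,i}(s)$. For each warm $i$ it learns $g_{t,i}$ at the end of round $t$, and $\ell_{t,i}$ at the end of round $t+H-1$. The default's loss has the same delay. The *regret* is the served loss minus $\min_iL_i$.

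Here $W\ge0$ and $H\ge1$, and we put $\mu=W+HB$. A *stream* is an online sequence of distributions over servable forecasts. Its loss is the mean loss under those distributions.

### B. Standard Tools

We use two guarantees of Hedge over $n$ experts [20]. For $\ell$ rounds of losses in $[0,1]$, its regret is at most $\sqrt{\ell\ln(n)/2}$. For gains in $[0,G]$ and rate $\beta/G$ with $\beta\le1$, it earns at least $1-\beta$ times the best gain, minus $G\ln(n)/\beta$.

*Lemma 1:* Let $X_k$ be adapted with $|X_k|\le1/\epsilon$, and let $\mathbb E_k$ denote expectation given the past. With probability $1-\delta$, for all $n$,
$$\sum_{k\le n}X_k\le\sum_{k\le n}\mathbb E_k[X_k+\epsilon X_k^2]+\ln(1/\delta)/\epsilon .$$
In particular, if $X_k\in[0,G]$ and $0<\beta\le1$, each side of $|\sum X_k-\sum\mathbb E_kX_k|\le\beta\sum\mathbb E_kX_k+G\ln(1/\delta)/\beta$ holds for all $n$ with probability $1-\delta$.

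*Proof:* Use $e^x\le1+x+x^2$ for $|x|\le1$ and Ville's inequality. Then apply the result to $\pm X_k$ with $\epsilon=\beta/G$. □

*Lemma 2 (Mixing):* Let $T\ge4$. On an interval of $\ell\le T$ rounds, consider a *base* stream and at most $2^B+1$ others. There is a mixture that exceeds the base's loss by at most $1/T$ on every prefix. On the whole interval it exceeds the loss of each other stream by at most $8\sqrt{\mu\ell}\ln T$.

*Proof:* First let $H=1$. Combine the other streams by Hedge, at cost $\sqrt{B\ell}$. Let $\Delta_t$ be the base's loss minus the combination's. Give the combination weight $w_t/(1+w_t)$, where $w_1=T^{-3}$, $w_{t+1}=w_t(1+\epsilon\Delta_t)$ and $\epsilon=1/(2\sqrt\ell)$.

The gain $G_t$ over the base satisfies $1+\epsilon G_t=(1+w_{t+1})/(1+w_t)$. Hence $\epsilon\sum_{s\le t}G_s\ge\ln(1+w_{t+1})-T^{-3}$. This is always at least $-T^{-3}$, and at the end it is at least $\epsilon\sum\Delta_t-\frac14-3\ln T-T^{-3}$. The two excess losses are thus at most $2\sqrt\ell\,T^{-3}$ and $(\sqrt B+7\ln T)\sqrt\ell$.

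For general $H$, run one copy on each residue class modulo $H$ and apply Cauchy–Schwarz. □

## IV. Formulation and Modeling

### A. From Known States to Cold Starts

The *core* of an interval $J$ is what remains after deleting its first $W$ and last $H-1$ rounds. Let $V_i(J)$ be the least loss of any trajectory of model $i$ on the core, or zero if the core is empty. Three facts follow directly.

- **(V1)** $V_i$ is superadditive over disjoint subintervals, and is at most the loss of the never-paused model.
- **(V2)** A learner that runs $i$ throughout $J$ knows $V_i(J)$ when $J$ ends.
- **(V3)** That learner can form $2^B$ *cold streams*. Each serves the default for $W$ rounds and then follows the trajectory from one guessed state. Each has loss at least $V_i(J')$ on every subinterval $J'$. If $J$ has $\ell$ rounds, the best has loss at most $V_i(J)+\sqrt{\mu\ell}$.

### B. From One Horizon to Nested Scales

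Until the proof of Theorem 1, assume $T\ge\max(4,K)$. Put $Q=Q_0K\ln T$ for a large universal constant $Q_0$. Inequalities between powers of $Q$ below hold once $Q_0$ is large enough. Set
$$\nu=9\mu\ln T,\qquad\omega=Q^{14},\qquad\Lambda=Q^{25},\qquad\delta=T^{-7}.$$

Let $D_1,D_2,\dots\ge4$ be powers of four. Define $t_0=1$, $r_0=0$, $t_m=D_mt_{m-1}$ and $r_m=D_m\sqrt{t_{m-1}}$, and require $r_m\ge\Lambda r_{m-1}$. An *$m$-segment* is an interval of $\mu t_m$ rounds.

*Proposition 1:* For each $m\ge0$ there is an algorithm $\mathcal A_m$ that runs at most $m$ models and has the following guarantee. It is given, one after another, an unknown number $S$ of disjoint $m$-segments of total length $n\le T$. With probability at least $1-4K^2(2^m-1)n\delta$, its stream has loss at most
$$\min_i\sum_{\text{segments }I}V_i(I)+\nu\big(\Lambda r_m+\omega S\sqrt{t_m}\big).\tag{1}$$

The algorithm $\mathcal A_0$ serves the default and satisfies (1). We construct $\mathcal A_m$ by induction and finish the proof in Section VI-C.

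Fix $m\ge1$ and write $D=D_m=4^d$. Split each segment into $D$ *units*, which are $(m-1)$-segments. **From now on, losses are measured in multiples of $\nu\sqrt{t_{m-1}}$.** The last term of (1) becomes $\Lambda D+\omega S\sqrt D$.

For $m\ge2$, the *fallback* of unit $e$ is a fresh copy of $\mathcal A_{m-2}$, run on the $D_{m-1}$ segments that make up $e$. Let $\Phi(e)$ be its loss, omitting the last $H-1$ rounds. We condition on the coins of all fallbacks and assume that they all satisfy (1). Since $(1+\omega)r_{m-1}\le r_m/2$, we then have $\Phi(e)\le\min_iV_i(e)+D/2$. For $m=1$ put $\Phi(e)=\infty$. Define
$$y_{e,i}=1+\min\{V_i(e),\Phi(e)+1\},\qquad x_e(c,i)=(y_{e,c}-y_{e,i}-1)_+ .$$
These numbers do not depend on the remaining coins of $\mathcal A_m$, and $|y_{e,i}-y_{e,j}|\le D$. For $m=1$ we have $V_i(e)\le1$, so $x\equiv0$.

### C. From Cold Starts to Additive Losses

The algorithm works in *blocks* of $D$ consecutive units. Units beyond the end of the current segment are *empty*: they contain no rounds and have $V=0$ and $y=1$. A block is the root $J_0$ of a complete 4-ary tree whose leaves are its units. A node $J$ of level $j$ has $|J|=4^j$ units.

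Put $U_i(e)=V_i(e)+1$ and $b_i(e)=0$ at the leaves. At internal nodes, with sums over the children $J'$, put
$$U_i(J)=\min\Big\{V_i(J)+\sqrt{|J|},\ \sum_{J'}U_i(J')\Big\},\qquad b_i(J)=\sum_{J'}U_i(J')-U_i(J).$$
The *bonus* $b_i(J)$ is the benefit of not restarting inside $J$. Let $b_i^<(J)$ be the sum of the bonuses of the proper descendants of $J$. Then $U_i(J)=\sum_{e\in J}(V_i(e)+1)-b_i^<(J)-b_i(J)$.

By (V1), $\sum_{J'}U_i(J')\le V_i(J)+2\sqrt{|J|}$ and $U_i(J)\ge\sum_{e\in J}V_i(e)$. Therefore
$$0\le b_i(J)\le\sqrt{|J|},\qquad b_i^<(J)\le|J|,\qquad V_i(J_0)\ge\sum_{e\in J_0}(V_i(e)+1)-b_i^<(J_0)-2\sqrt D.\tag{2}$$

## V. Framework Design

### A. Conception of a Blind Chasing Oracle

To *hold* a *champion* $c$ on a node $J$ is to run $c$ throughout $J$. If $m\ge2$, we also run, in each unit $e$, the fallback and one *challenger* $u_e$. This takes $m$ slots. The next lemma replaces IPOC's chasing oracle, and it needs no knowledge of the target's state.

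*Lemma 3:* While holding $c$ on $J$, the learner can form a stream with loss at most
$$\sum_{e\in J}\big(y_{e,c}-x_e(c,u_e)\big)-b_c^<(J)+2|J|/T.$$
On any initial run of units, its loss is at most the corresponding partial sum plus $2|J|/T$.

*Proof:* To *improve* a stream on unit $e$, use it as the base in Lemma 2. The other streams are the fallback and the challenger's cold streams on $e$. A loss $w$ then becomes at most
$$\min\{w,\ V_{u_e}(e)+1,\ \Phi(e)+1\}+1/T.$$
Put $\Delta_e=(V_c(e)-\min\{V_{u_e}(e),\Phi(e)\}-1)_+$. For $m=1$ we skip this step and put $\Delta_e=0$. In both cases $U_c(e)-\Delta_e=y_{e,c}-x_e(c,u_e)$.

For each node $J'\subseteq J$ we build a stream with loss at most $U_c(J')-\sum_{e\in J'}\Delta_e$, plus $1/T$ for each node in its subtree.

At a leaf, mix the cold streams of $c$ with the default as base, which gives loss at most $U_c(e)$. Then improve the result.

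At an internal node, improve each cold stream of $c$ on $J'$ unit by unit. By (V3), this lowers its loss on $e$ by at least $\Delta_e-1/T$. Mix these streams, taking the concatenation of the children's streams as the base. The two guarantees of Lemma 2 give the two terms of the minimum that defines $U_c(J')$.

The claim about initial runs follows from the prefix guarantee alone. □

### B. Design of the Ensemble

The long-running slot must both serve a good model and explore the others. It explores on a sparse Cantor-like set, which keeps restarts rare. Such estimates have large variance when the models differ. The algorithm recovers this variance as profit by *tilting* its later choices toward the models that did well. Differences too large for this mechanism are handled by the challengers.

Set
$$\beta=Q^{-6},\qquad C=Q^8,\qquad\Gamma=Q^{23}D,\qquad\eta=Q^{-24}/D.$$
The algorithm keeps scores $R_i$, initially zero. It also keeps one Hedge instance $\mathcal E_c$ for each $c$, with rate $\beta/(Q^7D)$, and one copy of $\mathcal A_{m-1}$. All of these persist across blocks and segments. Each block starts at the first unit not yet played.

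**Algorithm 1: One block of $\mathcal A_m$.**

1. Set $p_i\propto e^{\eta R_i}$ and let $h$ maximize $p_i$. Draw $c',c''$ independently from $p$.
2. *Layout.* The root is *probed*. In each probed internal node, and in each of its two halves, a fair coin makes one child probed and the other *idle*. An idle node $J$ is *audited* with probability $\pi_J=1/(Q\sqrt{|J|})$. The probed leaves and the idle nodes partition the block.
3. Process these pieces in time order.
   - On a probed leaf, hold $h$.
   - On an idle node $J$, let $c(J)=c'$ with probability $\frac12+\frac12(\theta_{c'}(J)-\theta_{c''}(J))$, and $c(J)=c''$ otherwise. If $J$ is not audited, hold $c(J)$.
   - If $J$ is audited, run a uniformly random model $u_J$ throughout $J$. Serve each nonempty unit of $J$ as the next segment of $\mathcal A_{m-1}$.
4. In an unaudited unit $e$ with champion $c_e$, *test* a uniformly random challenger with probability $\beta$. Otherwise draw the challenger from $\mathcal E_{c_e}$. Put $\xi_{e,j}=(K/\beta)\mathbf 1\{j\text{ is tested}\}$, and feed $\mathcal E_{c_e}$ the gains $\xi_{e,j}x_e(c_e,j)$.
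5. *Abort* the block after any unit at which its running sum $\hat G=\sum_e\sum_j\xi_{e,j}x_e(c_e,j)$ reaches $\Gamma$.
6. Add $\rho_i$ to $R_i$, where $\rho_i=\hat q_i+\eta\hat q_i^2-\kappa_i$, or $\rho_i=-\kappa_i$ if the block was aborted.

It remains to define $\theta$, $\hat q$ and $\kappa$.

**Estimates and tilts.** Let $v_{e,i}=y_{e,i}-y_{e,h}$, and let $z_{e,i}$ be $v_{e,i}$ clipped to $[-C,C]$. Define the vector
$$Z(J)=\sum_{e\in J}z_e-b^<(J).$$
At a probed leaf put $\hat Z_i(e)=\xi_{e,i}z_{e,i}$. At an idle node put $\hat b_i(J)=(K/\pi_J)\mathbf 1\{J\text{ audited},u_J=i\}\,b_i(J)$. For half $k\in\{1,2\}$ of a probed internal node $J$, put
$$\hat Z^k(J)=2\hat Z(\text{probed child})-2\hat b(\text{idle child}),\qquad\hat Z(J)=\hat Z^1(J)+\hat Z^2(J).$$
For $J$ of level $j$ let $\gamma_J=Q^{-18}(2d-j)/|J|$. The tilt of an idle node $J'$ is $\theta(J')=-\sum_J\gamma_J\hat Z^1(J)$, summed over the probed nodes $J$ whose second half contains $J'$. Finally, $\hat q_i=p\cdot\hat Z(J_0)-\hat Z_i(J_0)$.

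**Credits.** Let $f_{e,i}=(v_{e,i}-C)_+$. In units with champion $h$, put $\chi_{e,h}=\frac1{2K}\sum_jx_e(h,j)$ and $\chi_{e,i}=f_{e,i}$ for $i\ne h$. In all other units put $\chi_e=0$. Obtain $\hat\chi$ from $\chi$ by multiplying $x_e(h,j)$ by $\xi_{e,j}$ and $f_{e,i}$ by $\xi_{e,i}$. The credit is $\kappa_i=\frac12\min\{\Gamma,\sum_e\hat\chi_{e,i}\}$, summed over the played units of the block.

**The case $m=1$.** There are no challengers, and we take $z_{e,i}=y_{e,i}-1$. On a probed leaf, the slot runs the tested model, if any, and the default is served. Its loss is at most $1\le y_{e,h}$, so the bound of Lemma 3 still holds.

At most $m$ models run at any time. By (V2), every quantity is known when it is needed. A block that is not aborted exhausts its segment, so there are at most $S$ such blocks.

## VI. Theoretical Analysis

Each block has its own independent coins for all $D$ units. Thus its layout, $\hat Z$ and the $c(J)$ are defined even if it is aborted. In statements about one block, $\mathbb E$ is conditional on the earlier blocks.

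### A. The Effectiveness of Probing

For vectors $w,w'$, put $\bar w_i=w_i-p\cdot w$, $\langle w,w'\rangle=\sum_ip_i\bar w_i\bar w'_i$ and $\|w\|^2=\langle w,w\rangle$. Note that $|\langle w,w'\rangle|\le\|w\|_\infty\|w'\|_\infty$. Let $\mathcal P$ and $\mathcal I$ be the sets of probed and idle nodes, and define
$$\Xi=\sum_{J\in\mathcal I}\bar Z_{c(J)}(J).$$

*Lemma 4:* We have $\mathbb E\hat Z(J_0)=Z(J_0)$, $\|\hat Z(J_0)\|_\infty\le Q^{16}D$, and
$$\mathbb E\Big[\Xi+\frac{\Xi^2+\|\hat Z(J_0)\|^2}{4Q^{18}D}\Big]\le Q^{13}\sqrt D .$$

*Proof:* We have $Z(J)=\sum_{J'}(Z(J')-b(J'))$ over the children of $J$. Suppose $J$ is probed. By induction on the level, given the coins used before half $k$, the mean of $\hat Z^k(J)$ is the sum $Z^k(J)$ of $Z-b$ over the two children in that half. So $\hat Z(J)$ is unbiased.

Leaf estimates are at most $Q^{15}$ in absolute value, and $\|\hat b(J)\|_\infty\le Q^2|J|$. By induction, $\hat Z(J)$ and $\hat Z^k(J)$ have sup norm at most $Q^{16}|J|$. Hence $\|\theta\|_\infty\le2d^2/Q^2\le\frac12$, and step 3 is well defined.

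A probed node of level $j$ contains $2^{j-k}$ probed and $2^{j-k}$ idle nodes of level $k<j$. Expanding $Z^k(J)$ along the layout leaves the idle values, the probed leaves and the bonuses of these nodes. By (2),
$$\Big\|Z^k(J)-\sum_{J'\in\mathcal I,\ J'\subseteq\text{ half }k}Z(J')\Big\|_\infty\le(C+2d)\sqrt{|J|}.\tag{3}$$
The same bound holds for the two halves together.

The tilts are independent of $c',c''$. Given the tilts, $c(J')$ therefore equals $i$ with probability $p_i(1+\bar\theta_i(J'))\le2p_i$. So $\mathbb E\Xi=\mathbb E\sum_{J'\in\mathcal I}\langle\theta(J'),Z(J')\rangle$. Group this sum by probed internal nodes $J$ and apply (3):
$$\mathbb E\Xi\le Q^8\sqrt D-\mathbb E\sum_J\gamma_J\langle\hat Z^1(J),Z^2(J)\rangle .$$
Inside the expectation we may replace $Z^2(J)$ by $\hat Z^2(J)$. Polarization then gives
$$\mathbb E\Xi\le Q^8\sqrt D+\mathbb E\sum_J\frac{\gamma_J}2\Big(\|\hat Z^1(J)\|^2+\|\hat Z^2(J)\|^2-\|\hat Z(J)\|^2\Big).\tag{4}$$

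If a half has probed child $J''$ and idle child $J'$, then
$$\|\hat Z^k(J)\|^2\le4\|\hat Z(J'')\|^2+12Q^{18}|J'|^2\,\mathbf 1\{J'\text{ audited}\}.$$
The last term contributes at most $\sqrt{|J'|}$ to (4), and at most $d\sqrt D$ in total.

The other terms telescope. Consider a probed internal node $J$ of level $j$ other than the root. The coefficient of $\|\hat Z(J)\|^2$ is
$$\frac{(2d-j-1)-(2d-j)}{2Q^{18}|J|}=-\frac1{2Q^{18}|J|}.$$
At the root it is at most $-1/(2Q^{18}D)$. Each of the $\sqrt D$ probed leaves has coefficient at most $dQ^{-18}$ and $\|\hat Z\|^2\le Q^{30}$. Therefore
$$\mathbb E\Big[\Xi+\frac1{2Q^{18}}\sum_{J\in\mathcal P}\frac{\|\hat Z(J)\|^2}{|J|}\Big]\le Q^{13}\sqrt D.\tag{5}$$

Finally, Cauchy–Schwarz gives $\mathbb E\Xi^2\le2D\,\mathbb E\sum_{J\in\mathcal I}\|Z(J)\|^2/|J|$. A non-root node is as likely to be probed as idle. By Jensen's inequality, the last expectation is at most $\mathbb E\sum_{J\in\mathcal P\setminus\{J_0\}}\|\hat Z(J)\|^2/|J|$. Substituting into (5) proves the lemma. □

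### B. The Effectiveness of the Challengers

In this subsection, sums over $e$ run over played unaudited units unless stated otherwise. With $c=c_e$, define
$$\tilde x_{e,i}=\begin{cases}(1-5\beta)x_e(c,i)+\frac\beta{2K}\sum_jx_e(c,j),&i\ne c,\\[2pt]\frac1{2K}\sum_jx_e(c,j),&i=c.\end{cases}$$

*Lemma 5:* With probability $1-K(K+2)\delta$, over the whole run and for every $i$,
$$\sum_ex_e(c_e,u_e)\ge\sum_e\tilde x_{e,i}-Q^{15}D .$$

*Proof:* Fix $c$ and sum over the units with champion $c$. Let $w_e$ be the distribution of $\mathcal E_c$. Write $x_j=x_e(c,j)$ and $\hat x_j=\xi_{e,j}x_j\le Q^7D$. Consider the five sums
$$\sum x_{u_e},\quad\sum\Big[(1-\beta)\,w_e\cdot x+\frac\beta K\sum_jx_j\Big],\quad\sum w_e\cdot\hat x,\quad\sum\hat x_i,\quad\sum x_i .$$
Lemma 1 compares the first with the second, $\sum w_e\cdot x$ with the third, and the fourth with the fifth. Hedge compares the third with the fourth. Each comparison loses a factor $1-\beta$ and an additive $7Q^{13}D\ln T$. Hence, for every $i$,
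$$\sum x_{u_e}\ge(1-5\beta)\sum x_i+\frac\beta{2K}\sum\sum_jx_j-Q^{14}D .$$
Averaging over $i$ gives the bound needed when $i=c$. Now sum over $c$. □

Define the discrepancy $\psi_{e,i}$ by
$$y_{e,c_e}-y_{e,i}-\tilde x_{e,i}=z_{e,c_e}-z_{e,i}+\psi_{e,i}-\chi_{e,i}.\tag{6}$$
Summing over *all* unaudited units of a block, played or not, put
$$F_c=\sum_ef_{e,c},\qquad X=\sum_e\sum_jx_e(h,j),\qquad\Omega=\min\{\Gamma,F_{c'}+F_{c''}+X\}.$$
The next lemma shows that the credits pay for discrepancies and aborts.

*Lemma 6:* (a) With probability $1-2\delta$, a block satisfies, for all $i$,
$$\sum_e\psi_{e,i}+Q^{17}D\,\mathbf 1\{\text{abort}\}\le Q^{-5}\Omega .$$
(b) $\mathbb E\Omega\le32K^4\,\mathbb E[p\cdot\kappa]$.

*Proof of (a):* Drop the index $e$ and write $c=c_e$. We first show that
$$\psi_i\le\min\big\{3C+5\beta x(c,i),\ \ 6\beta(f_c+x(h,i))\big\}.\tag{7}$$
If $c=h$ and either $i=h$ or $v_i>C$, then $\psi_i\le0$ by the definition of $\chi$. Otherwise $\chi_i=0$. The left side $\phi$ of (6) satisfies
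$$\phi\le v_c-v_i\qquad\text{and}\qquad\phi\le1+5\beta x(c,i)-\tfrac\beta{2K}x(c,h).$$
The second inequality gives the first bound in (7).

If $v_c\le C$ and $v_i\ge-C$, then $v_c-v_i\le z_c-z_i$, so $\psi_i\le0$. In the remaining cases $z_c-z_i\ge0$ and $x(c,i)\le z_c-z_i+f_c+x(h,i)$. Moreover, $\frac\beta{2K}x(c,h)\ge1$ if $v_c>C$, and $\beta x(h,i)\ge1$ if $v_i<-C$. This gives the second bound in (7).

Let $G=\sum_e\sum_jx_e(c_e,j)$. By Lemma 1, with probability $1-2\delta$ we have $G/2-Q^8D\le\hat G\le3G/2+Q^8D$. Since $\hat G\le\Gamma+Q^7D$, it follows that $G\le3\Gamma$. Summing (7) then gives $\sum_e\psi_{e,i}\le16\beta\Omega$.

If the block is aborted, then $G\ge\Gamma/2$. Since $x(c,j)\le C+f_c+x(h,j)$, we also have $G\le KCD+K(F_{c'}+F_{c''})+X$. Hence $\Omega\ge\Gamma/(3K)$, and so $Q^{17}D=\beta\Gamma\le3K\beta\Omega$. Finally, $(16+3K)\beta\le Q^{-5}$.

*Proof of (b):* Condition on the layout, including which nodes are audited. With probability at least $K^{-2}$ we have $c'=c''=h$, and then every champion is $h$. Let $\hat F_c$ and $\hat X$ be the $\xi$-weighted versions of $F_c$ and $X$. On this event,
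$$\kappa_h+\kappa_c\ge\tfrac1{4K}\min\{\Gamma,\hat F_c+\hat X\}.$$
Without an abort this follows from the definition of $\kappa$. With an abort, $\kappa_h\ge\Gamma/(4K)$.

The sum $\hat F_c+\hat X$ has independent terms in $[0,\Gamma]$, one per unit. For independent $s_e\in[0,1]$,
$$\mathbb E\min\Big\{1,\sum s_e\Big\}\ge1-\prod(1-\mathbb Es_e)\ge\tfrac12\min\Big\{1,\sum\mathbb Es_e\Big\}.$$
Also $\sum_cp_c(\kappa_h+\kappa_c)\le2K\,p\cdot\kappa$, because $p_h\ge1/K$. Therefore
$$\mathbb E[p\cdot\kappa]\ge\frac1{16K^4}\sum_cp_c\min\{\Gamma,F_c+X\}\ge\frac{\mathbb E\Omega}{32K^4}.\qquad\square$$

### C. The Effectiveness of the Ensemble

*Proof of Proposition 1:* Fix a model $i$. Let $N$ be the number of audited units in a block's layout. Then $\mathbb EN\le d\sqrt D/Q\le\sqrt D/Q_0$.

*Audited units.* These units are selected independently of the coins of $\mathcal A_{m-1}$. By induction and $\Lambda r_{m-1}\le r_m$, the loss on them exceeds the sum of their $V_i(e)$ by at most $D+\omega\sum_{\text{blocks}}N$.

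*One block.* By (V1), it remains to bound, for each block, the loss on its unaudited units, plus the sum of $V_i(e)$ over its audited units, minus $V_i$ of its played part. Use Lemma 3, and replace $x_e(c_e,u_e)$ by $\tilde x_{e,i}$. By Lemma 5 this replacement costs $Q^{15}D$ over the whole run.

For a block that is not aborted, (2) and (6) give the bound
$$\sum_e(z_{e,c_e}-z_{e,i}+\psi_{e,i}-\chi_{e,i})-\sum_{\text{held }J\in\mathcal I}b^<_{c(J)}(J)+b_i^<(J_0)+2\sqrt D+2 .$$
We have $|Z_j(J)|\le(C+1)|J|$, so restoring the audited nodes to these sums costs at most $(2C+1)N$. Put $q_i=p\cdot Z(J_0)-Z_i(J_0)$. By (3) at the root, the bound is at most
$$\Xi+q_i+3C(\sqrt D+N)+8CD\,\mathbf 1\{\text{abort}\}+\sum_e(\psi_{e,i}-\chi_{e,i}).\tag{8}$$
For an aborted block, Lemma 3, (V1) and (6) give the bound $\sum_e(\psi_{e,i}-\chi_{e,i})+(2C+1)D+2$. Since $|\Xi|,|q_i|\le2(C+1)D$, (8) holds in this case too.

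*The scores.* Sums now run over blocks. We have $\mathbb E\hat q_i=q_i$ and $\eta|\hat q_i|\le2Q^{-8}$. The inequality $e^{-x-x^2}\le1-x$ for $|x|\le\frac12$ shows that $\mathbb E\exp(\eta(q_i-\hat q_i-\eta\hat q_i^2))\le1$. By Ville's inequality and Lemma 1, each of the following holds with probability $1-\delta$:
$$\sum q_i\le\sum(\hat q_i+\eta\hat q_i^2)+\frac{\ln(1/\delta)}\eta,\qquad\sum\kappa_i\le\sum\sum_e\chi_{e,i}+Q^8D.$$
Next, $\hat q_i+\eta\hat q_i^2-\kappa_i\le\rho_i+3Q^{16}D\,\mathbf 1\{\text{abort}\}$.

In a block that is not aborted, $e^{\eta\rho_j}\le1+\eta\hat q_j+2\eta^2\hat q_j^2-\eta\kappa_j/2$. In an aborted block, $e^{\eta\rho_j}\le1-\eta\kappa_j/2$. Since $p\cdot\hat q=0$, the potential $\sum_je^{\eta R_j}$ gives
$$\sum\rho_i\le\frac{\ln K}\eta+\sum\Big(2\eta\|\hat Z(J_0)\|^2-\frac{p\cdot\kappa}2\Big).$$

*Summation.* Define
$$\Psi=\Xi+2\eta\|\hat Z(J_0)\|^2+Q^{-5}\Omega-\tfrac12\,p\cdot\kappa+(3C+\omega)N .$$
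We have $(8C+3Q^{16})D+\omega\sqrt D\le Q^{17}D$. So Lemma 6(a) and the bounds above show that the total excess loss is at most
$$\sum\big(\Psi+3C\sqrt D-\omega\sqrt D\,\mathbf 1\{\text{abort}\}\big)+\frac{\ln(K/\delta)}\eta+2Q^{15}D.\tag{9}$$

Each of the five terms of $\Psi$ has absolute value at most $\Gamma=1/(Q\eta)$. Bounding $\Psi^2$ by five times the sum of their squares gives
$$\begin{aligned}\mathbb E[\Psi+\eta\Psi^2]\le{}&\mathbb E\big[\Xi+5\eta\Xi^2+3\eta\|\hat Z(J_0)\|^2\big]\\&+\mathbb E\big[\tfrac32Q^{-5}\Omega-\tfrac14p\cdot\kappa\big]+\tfrac32(3C+\omega)\,\mathbb EN .\end{aligned}$$
The first expectation is at most $Q^{13}\sqrt D$ by Lemma 4. The second is nonpositive by Lemma 6(b). The total is at most $\omega\sqrt D/2$.

Apply Lemma 1 to $\Psi$. In (9), an aborted block then contributes at most zero, and every other block at most $\omega\sqrt D$. So (9) is at most $\omega S\sqrt D+Q^{25}D$, which is (1).

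There are at most $n$ blocks. We therefore used at most $K^2+4K+1+2n\le4K^2n$ events of failure probability $\delta$. The fallbacks cover $n$ rounds in total, and $\mathcal A_{m-1}$ covers at most $n$. Adding their failure probabilities completes the induction. □

**Theorem 1:** There is a universal constant $c$ with the following property. For all $M\ge1$, $K\ge2$, $W\ge0$, $H,B\ge1$ and $T\ge\max(\mu,2)$, some learner with budget $M$ has, on every instance and with probability at least $1-1/T$, regret at most
$$c\,(K\ln T)^{65}\,\mu^{1-a_M}T^{a_M},\qquad a_M=\frac1{2-2^{-M}} .$$

*Proof:* The claim is trivial if $K>T$. Otherwise use Proposition 1 with $17T^2$ in place of $T$. Put $r=(T/\mu)^{a_M}$ and $\Lambda_1=4\Lambda$. If $r<\Lambda_1$, then $T\le\mu r^2\le\Lambda_1\mu r$, and the claim is again trivial.

Let $m\le M$ be the largest integer with $\Lambda_1^m\le r$. Choose $D_1,\dots,D_m$ in turn so that
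$$r\Lambda_1^{k-m}\le r_k<4r\Lambda_1^{k-m}.$$
Inductively $t_k\le r_k^2$, so these choices satisfy $D_k\ge4$ and $r_k\ge\Lambda r_{k-1}$. Since $t_k=r_k\sqrt{t_{k-1}}$,
$$r^{2-2^{1-m}}\Lambda_1^{-2}\le t_m\le16r^2 .$$

Pad the horizon with zero losses to $S=\lceil T/(\mu t_m)\rceil$ segments. Their total length is at most $17T^2$. Since $T/\mu=r^{2-2^{-M}}$,
$$S\sqrt{t_m}\le4r+\Lambda_1r^{1+2^{-m}-2^{-M}}\le4r+\Lambda_1^2r .$$
The last step is immediate if $m=M$, and otherwise follows from $r<\Lambda_1^{m+1}$.

By (1) and (V1), the stream has regret $O(Q^{65}\mu r)$, except with probability $4(17T^2)^{-3}$. Sampling the served forecast from the stream does not affect the algorithm. By Hoeffding's inequality it adds at most $\sqrt{T\ln T}$, except with probability $T^{-2}$. □

### D. The Optimality of the Exponent

**Theorem 2:** Let $M\ge1$, $K\ge(M+1)^2$, $T\ge2$ and $n=\lfloor T/(HB)\rfloor$. Suppose that $n^{a_M-1/2}\ge250\sqrt{\ln T}$. For every $W$ and every learner with budget $M$, there is an instance on which the regret is at least $HB\,n^{a_M}/50$ with probability greater than $1/T$.

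*Proof:* A *step* is $H$ rounds and a *tick* is $B$ steps. All losses after the first $n$ ticks are zero. Put $r=n^{a_M}$. For $0\le j\le M$, let $\tau_j$ be the largest odd integer not exceeding $r^{2-2^{1-j}}$. Put $\tau_{M+1}=n=r^{2-2^{-M}}$. Then, for $j\ge1$,
$$\tau_j/\sqrt{\tau_{j-1}}\ge r/3,\qquad\tau_j\ge8\tau_{j-1}.\tag{10}$$

*The null distribution.* For each $0\le j\le M$, create $M+1$ models of *type* $j$, with states $s\in\{\pm1\}^B$. All other models, and the default, have loss 1. Type $j$ divides time into *periods* of $2\tau_j$ ticks. The first half of a period is a *$j$-gap*, and the second half is its *signal*. Each period starts with the state reset to all ones. An incomplete final period has loss $\frac12$ and is ignored.

- In each round of a gap, the loss is $\frac12$ and the state is multiplied coordinatewise by a fresh sign vector.
- During the signal the state is constant. In step $k$ of each tick, the loss per round is $\frac12(1-\epsilon s_k)$, with one fresh sign $\epsilon$ for that step.

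Under the null law $P_0$, all signs of all models are independent and uniform. We regard the whole range of $n$ ticks as the only $(M+1)$-gap.

We strengthen the learner. It sees a model's gap signs in every round in which it runs that model, and it sees all signal signs at the end of their step. Its *view* consists of these observations and its coins, and determines its loss. Under $P_0$, its conditional mean loss in each step is at least $H/2$. Put $u=HB\sqrt{n\ln T}$. By the Azuma–Hoeffding inequality, its loss is at least $nHB/2-u$ with probability $1-T^{-2}$.

*Every run leaves a model unwatched.* Say that a model *spans* a gap if it is run in all rounds of that gap. Let $j$ be the least index for which some $j$-gap $G$ is spanned by at least $M-j+1$ models. The index $M+1$ qualifies and $0$ does not, so $1\le j\le M+1$.

By minimality, no $(j-1)$-gap is spanned by $M-j+2$ models. Hence exactly $M-j+1\le M$ models span $G$, and no other model spans any $(j-1)$-gap inside $G$. So, for some model $i$ of type $j-1$, the following event occurs:
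$$E_{G,i}=\{\,i\text{ spans no }(j-1)\text{-gap inside }G\,\}.$$

There are at most $3(M+1)^2n/r$ pairs $(G,i)$. The hypothesis implies $2^M\le\ln T$, so $(M+1)^2\le3\ln T$, and the number of pairs is at most $T/2$. Fix a pair with $P_0(E_{G,i})\ge2/T$.

*The alternative distribution.* Consider the periods of model $i$ that lie inside $G$. For each of them and each $k\le B$, let $s$ be the true $k$th state bit at the end of the gap. Let $s^*$ be the majority of the $\tau_{j-1}$ signal signs attached to that bit. Let $P_1$ be $P_0$ conditioned on $s=s^*$ in all these cases. Its density is $\prod(1+ss^*)$.

On $E_{G,i}$, each of these gaps contains a round in which $i$ was not run. Given the view, the signs of those rounds are independent and uniform under $P_0$. So the density has conditional mean 1, and $P_0$ and $P_1$ agree on events that are determined by the view and contained in $E_{G,i}$. Under $P_1$, the learner therefore loses at least $nHB/2-u$ with probability at least $2/T-T^{-2}$.

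Under $P_1$ the signal signs remain independent and uniform. A sum of $\tau$ such signs has mean absolute value at least $\sqrt{\tau/2}$. By (10), $G$ contains at least $\tau_j/(4\tau_{j-1})$ periods of model $i$. Thus
$$\frac{nHB}2-\mathbb E_1L_i\ge\frac{\tau_j}{4\tau_{j-1}}\cdot\frac{HB}2\sqrt{\frac{\tau_{j-1}}2}\ge\frac{HBr}{34}.$$

The loss $L_i$ is a function of at most $nB$ independent signs: the signal signs in the conditioned periods, and the products $\epsilon s_k$ elsewhere. Each sign changes it by at most $H$. McDiarmid's inequality gives $L_i\le\mathbb E_1L_i+u$ with probability $1-T^{-2}$.

Hence, with $P_1$-probability at least $2/T-2T^{-2}>1/T$, the regret is at least $HBr/34-2u\ge HBr/50$. By averaging, the same holds for some fixed instance. □

## VII. Application to Interval Forecasting

Let the data lie in $[0,1]$ and be fixed in advance. In round $t$ we issue a band for the next $H$ values $Y_1,\dots,Y_H$, with centers $\hat Y_k\in[0,1]$ and radii $s_k\in[0,1]$. For a target miscoverage $\alpha$, we use the joint interval score
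$$\ell=\frac12\Big[\frac\alpha H\sum_ks_k+\max_k\big(|Y_k-\hat Y_k|-s_k\big)_+\Big].\tag{11}$$

Consider base models in the style of [1], whose point forecasts depend only on the current input window. The band is a function of the last $L_c$ resolved residual vectors and of a level $\alpha_t$. Any random splits are fixed in advance. For $t\ge H$ the level follows
$$\alpha_{t+1}=\alpha_t+\gamma(\alpha-\mathrm{err}_{t-H+1}),\qquad0<\gamma\le1,$$
and it equals $\alpha$ before that. Here $\mathrm{err}$ indicates a miss in some coordinate. A level below 0 counts as a hit and a level above 1 as a miss.

The level stays in $[-\gamma H,1+\gamma H]$, and at each time it lies in a known translate of $\gamma\mathbb Z$. As the state, take the level together with the last $H-1$ resolved errors. Transitions that leave this range are never used by the true trajectory and can be redirected arbitrarily. Definitions 1 and 2 then apply with $W=L_c+2H$ and $B=O(H+\log(1/\gamma))$.

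*Corollary 1:* For these models, let $\mu=W+HB=O(L_c+H^2+H\log(1/\gamma))$ and $T\ge\mu$. There is an ensemble with budget $M$ whose joint miscoverage frequency is always at most $\alpha+2\sqrt{H/T}$. With probability $1-1/T$, its regret in the score (11) against the best never-paused model is at most the bound of Theorem 1 plus $\sqrt{HT}$.

*Proof:* We add a quantile tracker [21] to the output of Theorem 1. Enlarge all served radii by $o_t$, and let $\mathrm{err}_t$ now refer to the enlarged band. Put $\epsilon=(HT)^{-1/2}$, $o_t=0$ for $t\le H$, and
$$o_{t+1}=\big(o_t+\epsilon(\mathrm{err}_{t-H+1}-\alpha)\big)_+ .$$
An offset of at least 1 always covers, so $o_t\le1+\epsilon H$. Summing the update gives $\sum_{t\le T}(\mathrm{err}_t-\alpha)\le1/\epsilon+H$, which is the coverage bound.

By convexity, enlargement raises the score in round $t$ by at most
$$\tfrac12o_t(\alpha-\mathrm{err}_t)\le\tfrac12o_{t+H-1}(\alpha-\mathrm{err}_t)+\tfrac12\epsilon H .$$
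Telescoping the squared offsets gives $\sum_to_{t+H-1}(\alpha-\mathrm{err}_t)\le\epsilon T/2$. The total increase is at most $\epsilon HT=\sqrt{HT}$. □

The protocol of [1] reveals the whole target right after each forecast. The delay is then one round, and $\mu=O(L_c+\log(1/\gamma))$. For fixed $K$ and $\gamma$, two running models give regret $\tilde O(L_c^{3/7}T^{4/7})$. A budget of $\lceil\log_2\log_2T\rceil$ gives $(K\ln T)^{O(1)}\sqrt{L_cT}$. Up to logarithms, this is IPOC's dependence on $L_c$ and $T$, with a worse dependence on $K$.

## VIII. Conclusion

Under the conditions of Theorem 2, with $K$ fixed and $W\le HB$, the high-probability minimax regret with $M$ running models is $\tilde\Theta((HB)^{1-a_M}T^{a_M})$, where $a_M=1/(2-2^{-M})$.

The result establishes a rate and does not yet give a practical system. The power of $K\ln T$ is large and unoptimized, and the algorithm tracks every state of a running model. The lower bound concerns general stateful models and high-probability regret. It remains open whether the same exponent is optimal for expected regret when $M\ge2$, or for conformal calibrators in particular. The optimal dependence on $W$ when $W>HB$ is also open.
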